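# When Can a Feedback Optimizer Attain the Optimal Value? Local Obstructions and a Sharp Look-Ahead Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an internal model of the disturbance, a feedback optimizer can make its input track the optimal equilibrium input exactly. A moving plant is not at equilibrium, however, so the loss it incurs differs from the optimal value. We ask when some controller can keep the accumulated excess loss bounded above for all small disturbances. For smooth, stabilizable nonlinear plants near a nondegenerate optimal equilibrium, we find two obstructions. One is the curvature of a one-form built from the optimal state and its Lagrange multiplier. The other is the infeasibility of a linear matrix inequality. If either is present, a single biased sinusoid makes the excess grow linearly along every trajectory in the operating region. If the curvature vanishes, the inequality is strictly feasible, and no disturbance channel is redundant, then a Riccati equation determines a finite threshold $\tau^\star$. Any look-ahead longer than $\tau^\star$ keeps the excess bounded, and no deterministic controller with a shorter look-ahead can do so.

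## I. Introduction

Feedback optimization [1], [2] regulates a plant to an equilibrium that solves an optimization problem parametrized by a disturbance. When the disturbance varies, gradient-based designs follow the optimizer with an error bounded in proportion to its speed [1]. Bianchin and Van Scoy [3] removed this error by treating the gradient as a regulated output. Their controller contains a model of the disturbance, and its input converges to the optimal input.

That guarantee concerns the input only. The state has its own dynamics and generally does not follow the optimal state. Since the loss in [3] depends on the state, the plant does not incur the optimal value. We ask whether this value can be attained, by exact tracking or by other means, and how much knowledge of the future this takes.

**Related work.** Later internal-model designs [4], [5] also aim at tracking the optimizer. The excess loss over the optimal equilibria is studied in online control under the name *dynamic regret*, with upper bounds that grow with the path length of the optimizer [6]. Regret against the best trajectory in hindsight, a different benchmark, has bounds that decay exponentially with the look-ahead [7].

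For a linear plant and a quadratic loss of the state and input, bounded regret is an $L_2$-gain inequality that is tight at zero frequency. Linear $H_\infty$ preview problems are solved by Riccati equations [8], and their performance can saturate at a finite preview [9]. Static gains that meet the zero-frequency bound are known for symmetric stable plants [10]; see also [11]. We do not claim the linear-quadratic case as new. The usual passage from a linearization to a nonlinear plant [12] requires a strict gain inequality. We show that this passage fails here, and we identify the missing condition.

Our proofs use Willems' theory of dissipation inequalities [13], rotated costs from economic control [14], and receding horizons with a Hamilton–Jacobi terminal condition [15]. The leading term of the regret is analogous to a geometric phase [16].

**Contributions.** There are three, all local and all under Assumption 1 below.

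First, we prove two obstructions that apply even to clairvoyant controllers (Theorem 4). One of them cannot be ruled out by examining the linearization.

Second, we determine the look-ahead needed for bounded regret when the curvature vanishes, the matrix inequality is strictly feasible, and a rank condition holds (Theorems 5 and 7). The regret bound is independent of the horizon and of the speed and path length of the disturbance. To our knowledge, this is the first such characterization for nonlinear plants.

Third, we show that an internal model can supply the required look-ahead (Corollary 8), and we give a test for whether exact tracking itself attains the optimal value (Proposition 9).

Two boundary cases are left open: a matrix inequality that is feasible but not strictly feasible, and, in general, a look-ahead exactly equal to $\tau^\star$.

**Organization.** Sections II and III state the problem and its dual form. Sections IV and V prove the lower bounds, and Section VI constructs the controller. Section VII gives applications, and Section VIII concludes. Two lemmas are proved in the Appendix.

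**Notation.** $\mathbb S^n$ denotes the real symmetric $n\times n$ matrices, $|v|_M^2=v^\top Mv$, and $\|\cdot\|$ is the supremum norm. Smooth means $C^\infty$. The constant $C$ may change from line to line.

## II. Problem formulation

### A. Problem statement

Consider the plant
$$
\dot x=f(x,u,w),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ w\in\mathbb R^p, \tag{1}
$$
and the equilibrium-selection problem
$$
\phi^\star(w)=\min_{x,u}\{\phi(x,u,w):f(x,u,w)=0\}, \tag{2}
$$
with optimizer $(x^\star(w),u^\star(w))$. The vector $w$ collects the disturbance channels. It may be an output of an exosystem, as in [3], or any continuous signal. In the setting of [3], and near a nondegenerate optimum, exact tracking means $u(t)-u^\star(w(t))\to0$. We study instead the *regret*
$$
\mathcal R(T)=\int_0^T\big[\phi(x,u,w)-\phi^\star(w)\big]\,dt .
$$
It can have either sign, because a trajectory need not consist of equilibria.

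**Problem 1 (*Attaining the optimal value, informal*).** Decide whether some controller keeps $\mathcal R$ bounded above for all small disturbances, and find how far ahead it must know $w$.

### B. Illustrative example

Take $\dot x=-x+v+w$ with loss $\frac12(x^2+v^2)$. Then $x^\star=w/2$, $v^\star=-w/2$ and $\phi^\star=w^2/4$.

Suppose the actuator has an inner loop $v=u-kx$, with $k\ge0$. The optimal equilibria are unchanged, and $u^\star=(k-1)w/2$. Under exact tracking of $w=\cos\omega t$, the steady-state amplitude of $x$ is $O(1/\omega)$. As $\omega\to\infty$, the mean loss divided by the mean optimal value therefore tends to $(k-1)^2/2$. Exact tracking can thus miss the optimal value by an arbitrarily large factor.

In contrast, the feedback $v=-x$ gives
$$
\phi+\tfrac{d}{dt}\tfrac12x^2=\phi^\star(w)-(x-w/2)^2 .
$$
It uses no model of $w$, and yet $\mathcal R(T)\le x(0)^2/2$ for every disturbance.

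## III. Technical reformulation

### A. Standing assumptions

The symbols $f_x,f_u,f_w,\phi_{xx},\phi_{xu},\phi_{uu}$ denote derivatives at the origin. The following assumption holds throughout.

**Assumption 1 (*Nondegenerate optimal equilibrium*).** The maps $f$ and $\phi$ are smooth, $f(0,0,0)=0$, and $(f_x,f_u)$ is stabilizable. At the origin, $\phi(\cdot,\cdot,0)$ has zero gradient and positive definite Hessian.

Adding a term $\nabla S(x)^\top f$ to $\phi$ leaves (2) unchanged and changes $\mathcal R(T)$ by $S(x(T))-S(x(0))$. Our conclusions on boundedness and growth of the regret therefore extend to any loss that satisfies Assumption 1 after such a rotation. This includes every stabilizable linear plant with a smooth strongly convex loss: shift the nominal optimizer to the origin and take $\nabla S$ equal to the nominal multiplier [14].

Fix an *operating region* $\mathcal Z$, a product of closed balls about the origin in $x$ and $u$, on which the Hessian of $\phi(\cdot,\cdot,0)$ is positive definite. Problem (2) is posed on $\mathcal Z$. A trajectory is *admissible* if $(x(t),u(t))\in\mathcal Z$ for all $t\ge0$.

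For small $(\lambda,w)$, the Lagrangian $\mathcal L=\phi+\lambda^\top f$ is uniformly strongly convex on $\mathcal Z$. Stabilizability gives $[f_x\ \ f_u]$ full row rank. By the implicit function theorem, (2) has a smooth optimizer and multiplier $(x^\star,u^\star,\lambda^\star)(w)$ vanishing at $w=0$. Set
$$
X=Dx^\star(0),\qquad \Lambda=D\lambda^\star(0),
$$
$$
A=f_x-f_u\phi_{uu}^{-1}\phi_{ux},\qquad
Q=\phi_{xx}-\phi_{xu}\phi_{uu}^{-1}\phi_{ux}\succ0,\qquad
G=f_u\phi_{uu}^{-1}f_u^\top .
$$

**Assumption 2 (*No redundant channel*).** $\ker X\cap\ker\Lambda=\{0\}$.

We need this assumption only for sufficiency. It holds when $\phi$ does not depend on $w$ and $f_w$ has full column rank, since the linearized optimality conditions then give $AX-G\Lambda+f_w=0$.

### B. Controller structure

**Definition 1 (*Look-ahead and attainment*).** A *controller with look-ahead* $\tau\ge0$ is a deterministic map $(x(0),w)\mapsto u$ such that $u|_{[0,t]}$ depends only on $x(0)$ and $w|_{[0,t+\tau]}$. It *attains the optimal value* if there are $\rho,C>0$ such that, whenever $|x(0)|\le\rho$ and $w$ is continuous with $\|w\|\le\rho$, the trajectory is admissible and $\mathcal R(T)\le C$ for all $T$.

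Look-ahead zero includes all causal feedback controllers, in particular those of [3] with a fixed initialization.

### C. Dual description

The first object in our criterion is the one-form
$$
\alpha=x^\star(w)^\top d\lambda^\star(w).
$$

**Definition 2 (*Flatness*).** Problem (2) is *flat* if $d\alpha=0$ on a neighborhood of $w=0$. Equivalently, $Dx^\star(w)^\top D\lambda^\star(w)$ is symmetric there.

Flatness is automatic when $p=1$. The second object is the set
$$
\mathcal N=\{N\in\mathbb S^n:N\Lambda=X,\ \mathcal F(N)\succeq0\},\qquad
\mathcal F(N)=G-AN-NA^\top-NQN. \tag{3}
$$
By a Schur complement, $\mathcal F(N)\succeq0$ is a linear matrix inequality. We call $N\in\mathcal N$ *strict* if $\mathcal F(N)\succ0$.

The set $\mathcal N$ comes from the dual function
$$
\Psi(\lambda,\nu,w)=\min_{(x,u)\in\mathcal Z}\big[\mathcal L(x,u,\lambda,w)+\nu^\top x\big]-\phi^\star(w).
$$
For any admissible trajectory and any continuous, piecewise $C^1$ function $\lambda(t)$, we have $\phi-\phi^\star+\frac d{dt}(\lambda^\top x)\ge\Psi(\lambda,\dot\lambda,w)$. Hence
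$$
\mathcal R(t_2)-\mathcal R(t_1)\ge\int_{t_1}^{t_2}\Psi(\lambda,\dot\lambda,w)\,dt-\big[\lambda^\top x\big]_{t_1}^{t_2}. \tag{4}
$$

Near the origin the minimizer is interior and nondegenerate, so $\Psi$ is smooth. At $(\lambda^\star(w),0,w)$ it satisfies $\Psi=0$, $\nabla_\lambda\Psi=0$ and $\nabla_\nu\Psi=x^\star(w)$. Its Hessian in $(\lambda,\nu)$ at the origin is obtained by minimizing the quadratic part of $\mathcal L+\nu^\top x$. Thus $\Psi=-q+O(|(\lambda,\nu,w)|^3)$, where
$$
q(\lambda,\nu,w)=\tfrac12|\nu+A^\top e|^2_{Q^{-1}}+\tfrac12e^\top Ge-\nu^\top Xw,\qquad e=\lambda-\Lambda w. \tag{5}
$$
Completing the square gives, for every $N\in\mathbb S^n$,
$$
q+\nu^\top N\lambda=\tfrac12|\nu+(A^\top+QN)e|^2_{Q^{-1}}+\tfrac12e^\top\mathcal F(N)e+\nu^\top(N\Lambda-X)w. \tag{6}
$$
The variables $(e,\nu,w)$ are independent, and the right side is affine in $w$. Therefore
$$
N\in\mathcal N\iff q+\nu^\top N\lambda\ge0\ \text{ for all }(\lambda,\nu,w). \tag{7}
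$$

A *dual path* is a compactly supported pair $(\lambda,w)$ on $[0,\infty)$, with $\lambda$ continuous and piecewise $C^1$, and $w$ piecewise continuous. Let $J(\lambda_0)$ be the infimum of $\int_0^\infty q(\lambda,\dot\lambda,w)\,dt$ over dual paths with $\lambda(0)=\lambda_0$. The next lemma is an instance of the theory in [13].

**Lemma 1 (*Greatest element*).** If $\mathcal N=\emptyset$, then $J(0)<0$. Otherwise $\mathcal N$ has a greatest element $N_+$, and $J(\lambda_0)=\frac12\lambda_0^\top N_+\lambda_0$.

In particular, $N_+$ is found by maximizing the trace over $\mathcal N$. Let $\Phi_\tau$ be the flow of $\dot N=\mathcal F(N)$. When $\mathcal N\ne\emptyset$, define
$$
\tau^\star=\inf\{\tau\ge0:\Phi_\tau(N_+)\succeq0\}\in[0,\infty]. \tag{8}
$$

**Lemma 2 (*Riccati flow*).**

1. On the set $\{\mathcal F\succeq0\}$, the flow $\Phi_\tau(N)$ exists for all $\tau\ge0$ and is nondecreasing in $\tau$ and in $N$. It preserves the inequality $\mathcal F\succ0$.
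2. If $\mathcal N$ has a strict element, then $\tau^\star<\infty$, and $\Phi_\tau(N_+)\succ0$ for every $\tau>\tau^\star$.

## IV. Necessary conditions for attaining the optimal value

For slow disturbances, the leading term of the best possible regret depends only on the curve traced by $w$.

**Proposition 3 (*Geometric term of the regret*).** Let $f_x+f_uK$ be Hurwitz. There are $\rho,C>0$ such that, for every $C^1$ disturbance with $\|w\|\le\rho$, every admissible trajectory satisfies
$$
\mathcal R(T)\ge\int_{w|_{[0,T]}}\alpha-C\Big(1+\int_0^T|\dot w|^2dt\Big).
$$
Under the feedback $u=u^\star(w)+K(x-x^\star(w))$ with $|x(0)|\le\rho$, the reverse inequality holds with $+C$ in place of $-C$.

*Proof.* Let $\delta=(x-x^\star,u-u^\star)$ and $\mathcal D=\mathcal L(x,u,\lambda^\star,w)-\phi^\star$. Strong convexity and smoothness give $|\delta|^2/C\le\mathcal D\le C|\delta|^2$. Since $\phi-\phi^\star=\mathcal D-\lambda^{\star\top}\dot x$, integration by parts gives
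$$
\mathcal R(T)=\int_{w|_{[0,T]}}\alpha+\int_0^T\big[\mathcal D+(x-x^\star)^\top D\lambda^\star\dot w\big]dt-\big[\lambda^{\star\top}x\big]_0^T.
$$
Young's inequality yields the lower bound.

Under the stated feedback, $x$ remains $O(\rho)$. The error $\tilde x=x-x^\star$ obeys $\dot{\tilde x}=(f_x+f_uK+O(\rho))\tilde x-Dx^\star\dot w$. A quadratic Lyapunov function gives $\int_0^T|\delta|^2\le C(1+\int_0^T|\dot w|^2)$, and the upper bound follows. ∎

**Theorem 4 (*Obstructions for every controller*).** Suppose that (2) is not flat, or that $\mathcal N=\emptyset$. For every $\rho>0$ there is a disturbance
$$
w(t)=w_0+w_1\cos\omega t+w_2\sin\omega t,\qquad\|w\|\le\rho,
$$
for which every admissible trajectory satisfies $\liminf_{T\to\infty}\mathcal R(T)/T>0$.

*Proof.* Suppose (2) is not flat. By Stokes' theorem, there are oriented circles arbitrarily near the origin with $\oint\alpha>0$. Traverse one with angular frequency $\omega$. Proposition 3 gives
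$$
\liminf_{T\to\infty}\frac{\mathcal R(T)}T\ge\frac{\omega}{2\pi}\oint\alpha-C\omega^2,
$$
which is positive for small $\omega>0$.

Suppose $\mathcal N=\emptyset$. Lemma 1 gives a dual path on some interval $[0,L]$ with $\lambda(0)=\lambda(L)=0$ and $\int_0^Lq<0$. Extend it periodically. By Parseval's identity, one of its harmonics $(\hat\lambda,\hat w)$ also has $\int_0^Lq<0$. Along $(\varepsilon\hat\lambda,\varepsilon\hat w)$,
$$
\int_0^L\Psi\,dt=-\varepsilon^2\int_0^Lq(\hat\lambda,\dot{\hat\lambda},\hat w)\,dt+O(\varepsilon^3)>0
$$
for small $\varepsilon>0$. Now apply (4), whose boundary term is bounded. ∎

The disturbance in Theorem 4 is generated by a linear exosystem of order three. Knowing that exosystem and its state does not help.

## V. A lower bound on the look-ahead

When $\mathcal N$ is nonempty, a controller can still be defeated by pulses whose timing it cannot foresee.

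**Theorem 5 (*Insufficient look-ahead*).** Let $\mathcal N\ne\emptyset$, $0\le\tau<\tau^\star$ and $\rho>0$. There is $c_0>0$ with the following property. For every controller with look-ahead $\tau$ and every initial state, some smooth disturbance with $\|w\|\le\rho$ produces a trajectory that is inadmissible or satisfies $\liminf_{T\to\infty}\mathcal R(T)/T\ge c_0$.

*Proof.* *Step 1: a costly pulse.* By (8), there is $\lambda_0$ with $\lambda_0^\top\Phi_\tau(N_+)\lambda_0<0$. On $[0,\tau]$ set
$$
N(t)=\Phi_{\tau-t}(N_+),\qquad w=0,\qquad\dot\lambda=-(A^\top+QN(t))\lambda,\qquad\lambda(0)=\lambda_0.
$$
By (6), $\frac d{dt}\frac12\lambda^\top N(t)\lambda=-q$. Lemma 1 then gives
$$
\int_0^\tau q\,dt+J(\lambda(\tau))=\tfrac12\lambda_0^\top\Phi_\tau(N_+)\lambda_0<0 .
$$
Continue after time $\tau$ with a nearly optimal dual path. This gives a path on some $[0,L]$ with $\lambda(L)=0$ and $\int_0^Lq<0$. By approximation in $L_2$, we may take $w$ smooth and compactly supported in $(\tau,L)$.

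Scaling by a small factor produces $(\bar\lambda,\bar w)$ with $\|\bar w\|\le\rho$ and $\int_0^L\Psi\,dt=2a$ for some $a>0$. Put $r=a/|\bar\lambda(0)|$. Two estimates follow.

- If $|x(t_k)|\le r$ and $w=\bar w(\cdot-t_k)$ on $[t_k,t_k+L]$, then (4) bounds the regret on that interval below by $2a+\bar\lambda(0)^\top x(t_k)\ge a$.
- If $w(t)=0$ and $|x(t)|\ge r$, strong convexity gives $\phi-\phi^\star\ge c_1r^2$ for a fixed $c_1>0$.

*Step 2: timing the pulses.* Start from $w^0\equiv0$ and $T_0=0$. Suppose $w^k$ has been constructed and vanishes on $[T_k,\infty)$. If the response to $w^k$ is inadmissible, we are done. Otherwise, let $t_k\ge T_k$ be the first time at which that response has $|x|\le r$. If there is no such time, take $w=w^k$. If there is, set
$$
w^{k+1}=w^k+\bar w(\cdot-t_k),\qquad T_{k+1}=t_k+L.
$$
If the construction never stops, let $w$ be its limit. In either case $w$ is smooth and $\|w\|\le\rho$.

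The signal $w$ agrees with $w^k$ on $[0,t_k+\tau]$, so their responses agree on $[0,t_k]$. If the response to $w$ is admissible, the time axis thus splits into pulse intervals, covered by the first estimate, and waiting intervals, covered by the second. An unfinished pulse contributes a bounded amount. The claim holds with $c_0=\min\{a/L,c_1r^2\}$. ∎

## VI. Algorithm design

### A. A controller for every look-ahead above the threshold

For small arguments, let $\kappa(x,\lambda,w)$ minimize $\mathcal L$ over $u$, and define
$$
H(x,\lambda,w)=\mathcal L(x,\kappa(x,\lambda,w),\lambda,w)-\phi^\star(w).
$$
Both maps are smooth, and $\nabla_\lambda H=f(x,\kappa,w)$. The optimality conditions say that $H$, $\nabla_xH$ and $\nabla_\lambda H$ vanish at $(x^\star(w),\lambda^\star(w),w)$. Moreover,
$$
H(x,\lambda,0)=\tfrac12x^\top Qx+\lambda^\top Ax-\tfrac12\lambda^\top G\lambda+O(|(x,\lambda)|^3). \tag{9}
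$$

Constant disturbances leave no slack with which to absorb higher-order terms. The next lemma uses flatness to cancel those terms exactly along the optimal equilibria.

**Lemma 6 (*Terminal function*).** Let Assumption 2 hold, let (2) be flat, and let $\bar N\in\mathcal N$ be strict. There is a smooth function $U$ near $0\in\mathbb R^n$, with $U(0)=0$, $\nabla U(0)=0$ and $\nabla^2U(0)=\bar N$, such that
$$
H(\nabla U(\lambda),\lambda,w)\le0\quad\text{for all small }(\lambda,w). \tag{10}
$$

*Proof.* Since $\bar N\Lambda=X$, Assumption 2 makes $\Lambda$ injective. Hence $\lambda^\star$ has a smooth local left inverse $\zeta$.

Let $r(w)=x^\star(w)-\bar N\lambda^\star(w)=O(|w|^2)$. The form
$$
r^\top d\lambda^\star=\alpha-d\big(\tfrac12\lambda^{\star\top}\bar N\lambda^\star\big)
$$
is closed by flatness. Near the origin it equals $d\beta$ for some $\beta=O(|w|^3)$. Writing $\zeta=\zeta(\lambda)$, define
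$$
U(\lambda)=\tfrac12\lambda^\top\bar N\lambda+\beta(\zeta)+r(\zeta)^\top\big(\lambda-\lambda^\star(\zeta)\big).
$$
The last two terms are $O(|\lambda|^3)$. At $\lambda=\lambda^\star(w)$, their derivative with respect to $\zeta$ is $d\beta-r^\top d\lambda^\star=0$. Therefore
$$
\nabla U(\lambda^\star(w))=\bar N\lambda^\star(w)+r(w)=x^\star(w).
$$

Consequently, the left side of (10) and its $\lambda$-gradient vanish at $\lambda=\lambda^\star(w)$. By (9), its $\lambda$-Hessian at the origin is $-\mathcal F(\bar N)\prec0$. For small $w$ it is thus concave in $\lambda$ on a fixed ball containing $\lambda^\star(w)$, with maximum zero. ∎

> **Algorithm 1 (*Look-ahead controller*).**
> **Data:** a look-ahead $\tau$ with $\Phi_\tau(N_+)\succ0$.
>
> 1. Choose a strict $\bar N\in\mathcal N$ with $\Phi_\tau(\bar N)\succ0$.
> 2. Construct $U$ as in Lemma 6.
> 3. At time $t$, find the small solution, for $s\in[t,t+\tau]$, of
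> $$\partial_s\xi=\nabla_\lambda H(\xi,\mu,w(s)),\qquad\partial_s\mu=-\nabla_xH(\xi,\mu,w(s)),$$
> $$\xi(t)=x(t),\qquad\xi(t+\tau)=\nabla U(\mu(t+\tau)).$$
> 4. Apply $u_\tau(t)=\kappa(x(t),\mu(t),w(t))$.

The function $U$ need not be convex, and the predicted path is not required to minimize a cost.

**Theorem 7 (*Correctness of Algorithm 1*).** Let Assumption 2 hold, let (2) be flat, and let $\mathcal N$ have a strict element. Then $\tau^\star<\infty$. For every $\tau>\tau^\star$, and also for $\tau=0$ if $N_+\succ0$, Algorithm 1 is well defined and attains the optimal value. For all small $\rho$,
$$
|x(0)|\le\rho,\ \ \|w\|\le\rho\quad\Longrightarrow\quad\sup_{T\ge0}\mathcal R(T)\le C\rho^2 .
$$

*Proof.* *Step 1: choice of $\bar N$.* Lemma 2 gives $\tau^\star<\infty$ and $\Phi_\tau(N_+)\succ0$. If $N_1$ is strict, so is $\bar N=(1-\varepsilon)N_++\varepsilon N_1$ for $0<\varepsilon\le1$, because $\mathcal F$ is concave. For small $\varepsilon$, the matrix $N_\tau=\Phi_\tau(\bar N)$ is positive definite. Lemma 2 also gives $\mathcal F(N_\tau)\succ0$.

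*Step 2: the boundary value problem.* Integrate backward from $(\xi,\mu)(t+\tau)=(\nabla U(\eta),\eta)$. At $\eta=0$ and $w=0$, the linearized equations are
$$
\partial_s\xi=A\xi-G\mu,\qquad\partial_s\mu=-Q\xi-A^\top\mu .
$$
Substitution shows that their solutions satisfy $\xi(s)=\Phi_{t+\tau-s}(\bar N)\mu(s)$. Then $\mu$ solves a homogeneous linear equation, so $\eta\mapsto\mu(t)$ is invertible. So is $\eta\mapsto\xi(t)=N_\tau\mu(t)$.

Regard the window $w_t=w(t+\cdot)\in C([0,\tau],\mathbb R^p)$ as a parameter. The implicit function theorem gives a unique small solution, depending smoothly on $(x(t),w_t)$, with
$$
\mu(t)=N_\tau^{-1}x(t)+O(|x(t)|^2+\|w_t\|).
$$

*Step 3: admissibility.* The closed loop is
$$
\dot x=A_cx+O(|x|^2+\|w_t\|),\qquad A_c=A-GN_\tau^{-1}.
$$
Its right side is continuous in $t$ and smooth in $x$. The matrix $A_c$ is Hurwitz, since
$$
A_cN_\tau+N_\tau A_c^\top=-\mathcal F(N_\tau)-N_\tau QN_\tau-G\prec0 .
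$$
For small $\rho$, a quadratic Lyapunov function shows that $x$ stays $O(\rho)$. The same then holds for $u$, $\xi$ and $\mu$.

*Step 4: the regret.* We carry out this step for any sufficiently small trajectory of (1) with continuous input. Let $(\xi,\mu)(s;t)$ be the prediction made at time $t$, and let $\eta(t)=\mu(t+\tau;t)$. The Hamiltonian flow is $C^1$ in time, initial time and initial state. The implicit function theorem therefore makes the prediction $C^1$ in $t$. Define
$$
\mathcal V(t)=\int_t^{t+\tau}\big[H(\xi,\mu,w(s))-\mu^\top\partial_s\xi\big]ds+\eta^\top\nabla U(\eta)-U(\eta).
$$
By Hamilton's equations, the $t$-derivative of the integrand is $-\partial_s(\mu^\top\partial_t\xi)$. The integral thus has derivative
$$
\big[H-\mu^\top(\partial_s\xi+\partial_t\xi)\big]_{s=t}^{s=t+\tau}.
$$
At $s=t$, the vector $\partial_s\xi+\partial_t\xi$ equals $\dot x(t)$. At $s=t+\tau$, it equals $\frac d{dt}\nabla U(\eta)$, and its contribution cancels the derivative of the last two terms of $\mathcal V$. Hence
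$$
\dot{\mathcal V}=H(\nabla U(\eta),\eta,w(t+\tau))-H(x,\mu,w)+\mu^\top f(x,u,w),
$$
where now $\mu=\mu(t;t)$. The first term is nonpositive by (10). Since $u_\tau$ minimizes $\mathcal L$ over $u$,
$$
\phi-\phi^\star+\dot{\mathcal V}\le\mathcal L(x,u,\mu,w)-\mathcal L(x,u_\tau,\mu,w)\le C|u-u_\tau|^2. \tag{11}
$$
For $u=u_\tau$ we obtain $\mathcal R(T)\le\mathcal V(0)-\mathcal V(T)$. Every term of $\mathcal V$ is $O(\rho^2)$, which proves the bound. ∎

If $N_+\succ0$, the controller with $\tau=0$ is the memoryless law $u=\kappa(x,(\nabla U)^{-1}(x),w)$. If $w$ also enters $f$ additively and does not enter $\phi$, this law depends on $x$ alone.

### B. Implementation with an internal model

**Corollary 8 (*Output feedback*).** Assume the hypotheses of Theorem 7. Let $\dot v=s(v)$, $w=d(v)$ and $y=c(x,v)$, where the three maps are smooth and vanish at the origin. Suppose $v=0$ is Lyapunov stable and the linearized system with state $(x,v)$ and output $y$ is detectable. Then a causal controller of order $n+\dim v$, measuring only $y$, keeps the trajectory admissible and $\mathcal R$ bounded above for all small initial conditions.

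*Proof.* The window $w_t$ is a smooth function of $v(t)$, so $u_\tau=k(x,v)$ for a smooth map $k$. Use the observer of [3, Algorithm 1], which is a copy of the plant and exosystem with a stabilizing linear output injection. Apply $u=k(\hat x,\hat v)$.

While all states are small, the estimation error $\epsilon$ decays exponentially, and $\dot x=A_cx+O(|x|^2+|v|+|\epsilon|)$. These estimates and the stability of $v=0$ keep all states small for all time. Finally, $|u-u_\tau|\le C|\epsilon|$, so the right side of (11) is integrable. ∎

**Remark 1 (*An internal model principle for the loss*).** Under the hypotheses of Theorem 7, $\tau^\star$ measures the need for a disturbance model. If $N_+\succ0$, no prediction is needed. If $\tau^\star>0$, even perfect measurements of $x$ and $w$ are insufficient for arbitrary disturbances. A forecast over any horizon longer than $\tau^\star$ is sufficient, and an internal model supplies one.

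### C. When exact tracking is enough

Let $\mathcal N_{\rm tr}$ be the set (3) with $(A,Q,G)$ replaced by $(f_x,\phi_{xx},0)$.

**Proposition 9 (*Regret of exact tracking*).**

1. If $\mathcal N_{\rm tr}=\emptyset$, there are arbitrarily small sinusoidal disturbances for which every admissible trajectory with $u-u^\star(w)\to0$ has $\liminf\mathcal R(T)/T>0$.
2. Let Assumption 2 hold, let (2) be flat, and let $\mathcal N_{\rm tr}$ have a strict element. Whenever $(x,u,w)$ stays sufficiently small,
$$
\mathcal R(T)\le C+C\int_0^T|u-u^\star(w)|\,dt .
$$

*Proof.* Substitute $u=u^\star(w)$ into $f$ and $\phi$. The resulting problem has no input, its optimality conditions are satisfied by $(x^\star,\lambda^\star)$, and its matrices are $(f_x,\phi_{xx},0)$. Formulas (4)–(7) and Lemmas 1 and 6 used stabilizability only to produce $(x^\star,\lambda^\star)$, so they apply to it.

For the first claim, repeat the second half of the proof of Theorem 4. The substitution changes the integrand in (4) by $O(|u-u^\star(w)|)$, whose average tends to zero.

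For the second claim, a strict element $\bar N$ is invertible because $G=0$. We can therefore define $V$ near the origin by $V(\nabla U(\lambda))=\lambda^\top\nabla U(\lambda)-U(\lambda)$, so that $\nabla V=(\nabla U)^{-1}$. Then (10) reads
$$
\phi(x,u^\star(w),w)+\nabla V(x)^\top f(x,u^\star(w),w)\le\phi^\star(w).
$$
Replace $u^\star(w)$ by $u$, at a cost of $C|u-u^\star(w)|$, and integrate. ∎

In Section II-B, $X=\Lambda=\frac12$, and $\mathcal N_{\rm tr}$ is nonempty exactly when $2(1+k)\ge1+k^2$. Exact tracking therefore fails to attain the optimal value once the inner-loop gain exceeds $1+\sqrt2$.

## VII. Applications

### A. Linear plants with nonquadratic losses

For the following class, there is no gap between our necessary and sufficient conditions for attainability.

**Corollary 10 (*Disturbances on every state*).** Let $f=Ax+Bu+w$ with $A$ invertible, and let $\phi=\phi_1(u)+\phi_2(x)$. Choose coordinates with $\nabla^2\phi_2(0)=I$. The optimal value is attainable with some finite look-ahead if and only if
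$$
\nabla^2\phi_2(x)A\ \text{ is symmetric for all }x\text{ near }0. \tag{12}
$$
In that case Proposition 9(2) applies, and
$$
\tau^\star=\min\{\tau\ge0:\Omega\tanh(\tau\Omega)\succeq A\},\qquad\Omega=(A^2+G)^{1/2}.
$$
If $A$ is Hurwitz, a memoryless state feedback attains the optimal value. Otherwise $\tau^\star>0$.

*Proof.* The linearized optimality conditions give $\Lambda=(AA^\top+G)^{-1}$ and $X=-A^\top\Lambda$. Thus $x^\star$ and $\lambda^\star$ are local diffeomorphisms. From $\nabla\phi_2(x^\star)=-A^\top\lambda^\star$, the Jacobian of $x^\star$ with respect to $\lambda^\star$ is $-\nabla^2\phi_2(x^\star)^{-1}A^\top$. Flatness means that this Jacobian is symmetric, which is (12). Theorem 4 gives necessity.

Under (12), $A$ is symmetric and $\mathcal F(N)=\Omega^2-(N+A)^2$. The only solution of $N\Lambda=X$ is $N=-A$. It is strict, and it remains strict when $G$ is set to zero. Finally, $\Phi_\tau(-A)=\Omega\tanh(\tau\Omega)-A$. The claims follow from (8) and Theorem 7. ∎

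Condition (12) involves neither $B$ nor $\phi_1$, so more or cheaper actuation cannot repair its failure. For example, take $A=\operatorname{diag}(-1,-2)$ and $\phi_2=\frac12|x|^2+|x|^4$. A static gain attains the optimal value of the linear-quadratic approximation. But $\nabla^2\phi_2$ has off-diagonal entry $8x_1x_2$, so (12) fails in every neighborhood of the origin. No controller attains the true optimal value.

### B. The balancing robot

After rescaling the disturbance, the robot of [3] is
$$
\dot x_1=x_2,\qquad\dot x_2=a\sin x_1-bx_2-\gamma u\cos x_1+w,\qquad a,b,\gamma>0 .
$$
Take $\phi=\frac12(x_1^2+\sigma x_2^2)+\phi_1(u)$, where $\sigma>0$, $\phi_1'(0)=0$ and $\phi_1''(0)>0$. Both assumptions hold, and the problem is flat because $p=1$. With $g=\gamma^2/\phi_1''(0)$,
$$
\Lambda=\frac{(b,1)^\top}{a^2+g},\qquad X=\frac{(-a,0)^\top}{a^2+g}.
$$
The symmetric solutions of $N\Lambda=X$ are parametrized by $k=N_{11}$. In the basis $(1,0)^\top,(b,1)^\top$, the quadratic form $\mathcal F(N)$ is
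$$
\operatorname{diag}\big(2(a+bk)-k^2-\sigma(a+bk)^2,\ \ a^2+g\big).
$$
The maximum of the first entry over $k$ is $(2a+b^2-\sigma a^2)/(1+\sigma b^2)$. The critical velocity weight is therefore
$$
\sigma_c=\frac{2a+b^2}{a^2}.
$$

If $\sigma>\sigma_c$, then $\mathcal N$ is empty. If $\sigma<\sigma_c$, it has a strict element. In the latter case $(b,1)N_+(b,1)^\top=-ab<0$, so $0<\tau^\star<\infty$: the optimal value is attainable, but only with a forecast.

The parameters of [3] give $a\approx160.6$, $b\approx0.119$ and $\sigma_c\approx0.0125$. The logistic loss used there has $\sigma=1$. For that loss, arbitrarily small sinusoidal torques force every admissible trajectory to exceed the optimal value on average, whether or not the gradient is regulated to zero.

## VIII. Conclusions

Tracking the optimal input and attaining the optimal value are different goals. Near a nondegenerate optimal equilibrium, the second requires a closed form $x^{\star\top}d\lambda^\star$ and a feasible matrix inequality. With strict feasibility and no redundant disturbance channel, these conditions suffice, and (8) gives the infimum of the look-aheads that work. Open directions include the two boundary cases named in the Introduction, active inequality constraints, and large disturbances.

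## Appendix: Complementary proofs

### A. Proof of Lemma 1

If $N\in\mathcal N$, integrating (7) along a dual path gives
$$
J(\lambda_0)\ge\tfrac12\lambda_0^\top N\lambda_0 . \tag{13}
$$
In particular, $J(0)\ge0$.

Conversely, suppose $J(0)\ge0$. A straight segment from $\lambda_0$ to $0$ gives $J(\lambda_0)\le C|\lambda_0|^2$. Prepending a segment from $0$ to $\lambda_0$ gives $J(\lambda_0)\ge-C|\lambda_0|^2$.

Dual paths form a vector space on which the cost is quadratic. Thus $J$ is homogeneous of degree two. Adding and subtracting nearly optimal paths gives
$$
J(\lambda_1+\lambda_2)+J(\lambda_1-\lambda_2)\le2J(\lambda_1)+2J(\lambda_2).
$$
Applying this to $\lambda_1+\lambda_2$ and $\lambda_1-\lambda_2$ gives the reverse inequality. A locally bounded function that satisfies the parallelogram law is a quadratic form, so $J(\lambda)=\frac12\lambda^\top N_+\lambda$ for some $N_+\in\mathbb S^n$.

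Prepending a short segment with constant $(\nu,w)$ gives
$$
J(\lambda)\le\varepsilon\,q(\lambda,\nu,w)+J(\lambda+\varepsilon\nu)+O(\varepsilon^2).
$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. By (7), $N_+\in\mathcal N$. By (13), it is the greatest element. ∎

### B. Proof of Lemma 2

*Part 1.* Along a solution,
$$
\ddot N=-(A+NQ)\dot N-\dot N(A+NQ)^\top .
$$
Hence $\mathcal F(N(t))=\dot N(t)$ is congruent to $\mathcal F(N(0))$. This proves monotonicity in time and invariance of both $\{\mathcal F\succeq0\}$ and $\{\mathcal F\succ0\}$. The first set is compact because $Q\succ0$, so solutions in it exist for all positive time.

The difference of two solutions obeys the same linear equation as $\dot N$, with $N$ replaced by their mean. The flow therefore preserves order.

*Part 2.* The pair $(A,f_u)$ is stabilizable and $Q\succ0$. The equation $Q+PA+A^\top P-PGP=0$ thus has a solution $P\succ0$ with $A-GP$ Hurwitz. Set $Z=P^{-1}$ and $E=A+ZQ$. Then $\mathcal F(Z)=0$, and $-E=Z(A-GP)^\top P$ is Hurwitz.

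Let $N(t)$ start at a strict element of $\mathcal N$, and put $\Delta=Z-N(t)$. Then
$$
E\Delta+\Delta E^\top=\mathcal F(N(t))+\Delta Q\Delta\succ0,
$$
so $\Delta\succ0$ by Lyapunov's theorem. Its inverse $Y$ satisfies
$$
\dot Y=Y\mathcal F(N)Y=YE+E^\top Y-Q .
$$
Consequently $\dot Y(t)=e^{E^\top t}\dot Y(0)e^{Et}$ with $\dot Y(0)\succ0$. The least eigenvalue of $Y(t)$ tends to infinity, and so $N(t)\to Z\succ0$.

By Part 1, $\Phi_t(N_+)\succeq N(t)\succ0$ for large $t$. Thus $\tau^\star<\infty$, and the analytic function $\det\Phi_t(N_+)$ has isolated zeros. Given $\tau>\tau^\star$, choose $t\in(\tau^\star,\tau)$ at which it is nonzero. Then $\Phi_\tau(N_+)\succeq\Phi_t(N_+)\succ0$. ∎
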